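\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{booktabs}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\avg}{avg}

\title{The Complexity of Relational Boosted Classification Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosted regression trees can be trained on an acyclic join in time nearly linear in the size of the tables. We show that the basic guarantee of boosting for classification, a small model with no training error, admits no such shortcut. Under the Strong Exponential Time Hypothesis, for every connected join query, the time exponent of meeting this guarantee equals the worst-case exponent of computing the whole join, whatever kind of model is output. On acyclic joins, uniform sampling has the optimal exponent at every intermediate error rate as well. We also give algorithms that are faster than the join in three restricted settings, each with an accompanying lower bound.
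\end{abstract}

\section{Introduction}

Training data is often kept in tables $T_1,\dots,T_\tau$, while learning algorithms expect a single design matrix $J=T_1\Join\cdots\Join T_\tau$. If each table has $n$ rows, then $J$ can have about $n^{\rho^*}$ rows, where $\rho^*$ is the fractional edge cover number of the query~\cite{agm}. Cromp, Samadian and Pruhs~\cite{csp} showed that boosted regression trees with squared loss avoid this cost. On an acyclic join, their algorithm is nearly linear in $n$ and polynomial in the other parameters.

Boosting was invented for classification, where it comes with a guarantee. Suppose that under every weighting of the rows, some shallow tree has correlation at least $\gamma$ with the label. Then AdaBoost~\cite{fs} combines $O(\gamma^{-2}\log|J|)$ such trees into a classifier that is correct on every row. Abo-Khamis et al.~\cite{svm} ask two questions about any standard learning algorithm. Can it be implemented relationally? If not, does some other relational algorithm have the same guarantee? This paper answers both questions for boosting.

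The second question is the harder one. Finding a row that a \emph{given} ensemble misclassifies is easily shown to be hard. A learner, however, picks its own model, may use any representation, is promised that a solution exists, and never has to check its answer. We show that it must pay for the join anyway. For every connected query with $\rho^*>1$, any algorithm that outputs a small model with no training error needs time $n^{\rho^*-o(1)}$, unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem~\ref{thm:seth} and Corollary~\ref{cor:main}). Computing $J$ and running AdaBoost matches this bound. For example, two tables joined on one key need quadratic time, already for trees of depth two. The same bound applies to minimizing the logistic, hinge or exponential loss within a factor of two (Corollary~\ref{cor:loss}).

The table below lists our bounds on the exponent of $n$. The trees have depth $k$, and the training error is zero unless stated otherwise. The exponent of matrix multiplication is $\omega$, and $\mu_k$ is the exponent of Max-$k$-SAT. Improving the depth-two upper bound would improve Williams' bound $\mu_2\le\omega/3$~\cite{wil}.

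\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
any query, $k\ge\tau$ & $\rho^*$ & $\rho^*$ (SETH)\\
any query, $k\ge3$ & $\rho^*$ & $\rho^*$ (if $\mu_3=1$)\\
acyclic, $k\ge\tau$, error $n^{-a}$ with $1<a\le\rho^*$ & $a$ & $a$ (SETH)\\
acyclic, $k\ge\tau$, fixed $\gamma$ & below $\rho^*$ & tends to $\rho^*$ as $\gamma\to0$ (SETH)\\
star, $\tau$ divisible by $3$, $k=2$ & $\omega\tau/3$ & $\mu_2\tau$\\
acyclic, each tree inside one table & $1$ & $2$ without the restriction (SETH)\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds concern error rates below $1/n$, since on acyclic joins larger rates are reached cheaply by sampling. To prove them, we place many independently masked copies of a satisfiability instance in the tables. In each copy, the row that represents the solution has a distribution that depends only on a prefix of the solution. A small model cannot memorize these rows, so it must recognize the prefix. Querying the model then reveals the solution a little at a time.

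\subsection{Preliminary}

\subsubsection{Schemas and SumProd Queries}

A \emph{schema} is a connected hypergraph $Q=(V,E)$ with $\tau$ edges. A database over $Q$ assigns a group of Boolean columns to each vertex. It has one table for each edge, holding the columns of the vertices in that edge. One column, in any prescribed group, is the label, and $x_y\in\{-1,1\}$ denotes the label of a row $x$. The other $d$ columns are features, including the columns that are joined on. Binned numerical features fit this model, with one column per threshold. The input includes an upper bound $n$ on the number of rows in each table.

The \emph{star} schema has edges $\{v_0,v_1\},\dots,\{v_0,v_\tau\}$ and $\rho^*=\tau$. The schema and the depth $k$ are constants, and $\Ot$ hides factors polynomial in $d$, $1/\gamma$ and $\log n$. Appendix~\ref{app} defines $\rho^*$, packings and acyclicity.

A SumProd query asks for $\sum_{x\in J}\prod_i q_i(x)$, where $q_i$ depends only on the columns of $T_i$. When grouped by $T_i$, it returns this sum separately for each row of $T_i$.

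\begin{lemma}[\cite{faq,zhao}]\label{lem:faq}
On an acyclic schema, a SumProd query grouped by any table takes $\Ot(n)$ arithmetic operations. After $\Ot(n)$ preprocessing, a uniformly random row of $J$ can be drawn in time $\Ot(1)$.
\end{lemma}

\subsubsection{Weak Learners and Models}

Trees test one feature per internal node and have leaves in $\{-1,1\}$. A \emph{vote} is a convex combination of trees. A database is \emph{$(k,\gamma)$-boostable} if some vote $F$ of trees of depth at most $k$ has $x_yF(x)\ge\gamma$ for all $x\in J$. By the minimax theorem, this is the weak learning condition stated above. We call $\gamma$ the \emph{advantage}.

A \emph{model} is an arbitrary Boolean circuit over the features. Its size is the number of bits describing it, and a model of size $s$ can be evaluated in time $\Ot(s)$.

\begin{definition}
Let $0\le\sigma<1$. A \emph{$(c,\sigma,a)$-learner} for $Q$ and depth $k$ is a randomized algorithm that receives $n$, $\gamma$ and a $(k,\gamma)$-boostable database, and runs in time $\Ot(n^c)$. With probability at least $2/3$, it outputs a model of size $\Ot(n^\sigma)$ that errs on at most an $n^{-a}$ fraction of $J$. We write $a=\infty$ for no error. The \emph{boosting exponent} $e(Q,k)$ is the infimum of $c$ over all $(c,0,\infty)$-learners.
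\end{definition}

The case $\sigma=0$ is the guarantee of AdaBoost. Some bound on the size is needed: if $Q$ is acyclic and the label lies in one table, then listing the rows of that table that take part in $J$ gives an error-free model of size $\Ot(n)$.

\subsubsection{Satisfiability}

We use SETH and the Exponential Time Hypothesis (ETH) for randomized algorithms. The isolation lemma for $K$-CNFs and the sparsification lemma give the following form of SETH.

\begin{theorem}[\cite{cikp,ipz}]\label{thm:unique}
Assume SETH. For every $\theta>0$ there are $K$ and $C$ such that no randomized algorithm with running time $O(2^{(1-\theta)\nu})$ finds the solution of every uniquely satisfiable $K$-CNF with $\nu$ variables and at most $C\nu$ clauses.
\end{theorem}

Let $\mu_k$ be the infimum of all $\mu$ such that Max-$k$-SAT on $\nu$ variables has a randomized algorithm with running time $O(2^{\mu\nu})$. ETH implies $\mu_2>0$, by sparsification and the linear-size reduction from 3-SAT. The hypothesis $\mu_3=1$ is also used in fine-grained complexity; see~\cite{lvw}.

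To obtain a constant advantage we use a protocol of Karthik, Laekhanukit and Manurangsi, which builds on~\cite{arw,rub}.

\begin{theorem}[{\cite[Section 6]{klm}}]\label{thm:klm}
For all $r,\alpha\in\mathbb N$ there is a constant $\ell$ such that the following protocol exists for every $D$. Each of $r$ parties holds a subset of $[D]$. Using $O(\log D)$ public random bits, each party sends $\ell$ bits to a referee, who also receives at most $D/\alpha$ bits of advice. If no element lies in all $r$ sets, then some advice makes the referee accept always. Otherwise, for every advice, the referee accepts with probability at most $1/2$. The parties and the referee run in time $\poly(D)$.
\end{theorem}

\subsection{Related Works}

Relational boosting for squared loss is due to~\cite{csp}. JoinBoost~\cite{jb} implements gradient boosting in SQL. On many-to-many schemas it supports only squared loss and confines each tree to one cluster of tables, and it leaves other losses as future work. Corollary~\ref{cor:local} shows that a restriction of this kind is necessary for near-linear time classification without error. Chen et al.~\cite{cyhd} handle many losses through relational coresets, with an additive error.

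The earlier hardness results closest to ours concern particular computations on a join. These include the gradient of the support vector machine objective~\cite{svm}, a step of Lloyd's algorithm~\cite{kmeans}, and counting under two additive inequalities~\cite{ineq}. Finding an input on which a given tree ensemble is positive is also NP-hard~\cite{ktj}. Such results leave open whether a different algorithm could reach the same goal.

Classifying a whole product set correctly resembles adversarially robust learning. There, hardness has been shown for restricted output models~\cite{adv} and under cryptographic assumptions~\cite{dnv}. Hirahara~\cite{hir} uses secret sharing and description length to prove that learning small programs is NP-hard, and Blanc et al.~\cite{bkst} derive representation-independent sample lower bounds from NP-hardness. Our reduction borrows several classical ideas: product instances for the AGM bound~\cite{agm}, splitting variables among lists~\cite{wil}, private simultaneous messages~\cite{fkn}, Occam's razor~\cite{behw}, and searching for a witness with a pruned list of prefixes, in the manner of~\cite{ow}.

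Section~\ref{sec:alg} gives three algorithms. The first two are direct uses of known tools, and the third is faster than the join. Section~\ref{sec:lower} proves the lower bounds, which are the main contribution.

\section{Algorithms}\label{sec:alg}

In this section we round $\gamma$ down to a power of two that is at most $1/2$. Let $\mathcal H$ be the set of trees of depth at most $k$. It has $\poly(d)$ members, so it can be searched exhaustively.

\subsection{Trees Inside One Table (Algorithm 1)}

We use AdaBoost with a fixed step. After trees $h_1,\dots,h_m$ have been chosen, row $x$ has weight
\[
D_m(x)=\prod_{t\le m}\bigl(1-\gamma x_yh_t(x)\bigr).
\]
The next tree maximizes $\sum_{x\in J}D_m(x)x_yh(x)$, and the output is the majority of the chosen trees.

Averaging over the promised vote shows that the maximum is at least $\gamma\sum_xD_m(x)$. Hence the total weight after $m$ rounds is at most $|J|(1-\gamma^2)^m$. A row on which at least half of the trees err has weight at least $(1-\gamma^2)^{m/2}$. So no such row remains after $O(\gamma^{-2}\log n)$ rounds.

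Call a tree \emph{local} if one table contains all the features it tests. Every tree of depth one is local. Algorithm 1 runs the procedure above over the local trees.

\begin{theorem}\label{thm:local}
If $Q$ is acyclic and the promised vote consists of local trees, then Algorithm 1 finds an error-free model of size $\Ot(1)$ in time $\Ot(n)$.
\end{theorem}
\begin{proof}
For each fixed value of the label, $D_m(x)$ is a product of one factor per table. Two SumProd queries grouped by $T_i$ therefore give the total weight of each row of $T_i$ under each label. These totals determine the objective for every tree that is local to $T_i$. A round uses $2\tau$ queries on numbers with $\Ot(1)$ bits.
\end{proof}

\subsection{Joining or Sampling (Algorithm 2)}

Algorithm 2 runs the same procedure over all of $\mathcal H$ on an explicit set of rows. This set is either $J$ or a uniform sample from $J$.

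\begin{theorem}\label{thm:base}
Every schema has a $(\rho^*,0,\infty)$-learner for every depth. Every acyclic schema has an $(a,0,a)$-learner for every depth and every $a\ge1$.
\end{theorem}
\begin{proof}
For the first claim, compute $J$ in time $\Ot(n^{\rho^*})$ by Theorem~\ref{thm:agm}. For the second, draw $M$ rows by Lemma~\ref{lem:faq}. The sample is boostable, so we fit it with a model of size at most $s=\Ot(1)$. The probability that some model of this size fits the sample and has error above $n^{-a}$ is at most $2^{s+1}\exp(-Mn^{-a})$. Thus $M=\Ot(n^a)$ suffices.
\end{proof}

\subsection{Boosting Faster Than Joining (Algorithm 3)}

Algorithm 3 keeps weights on trees instead of rows, as in Winnow~\cite{lit}. We may assume $d\le n$ and $1/\gamma\le n$, since otherwise $|J|=\Ot(1)$. Every tree in $\mathcal H$ starts with weight $1$. An iteration draws $m=\Theta(\gamma^{-2}\log n)$ trees independently in proportion to their weights. It then looks for a \emph{bad row}, one on which at least half of the drawn trees err. If there is none, it outputs their majority. If it finds a bad row $x$, it multiplies the weight of every $h\in\mathcal H$ by $1+\frac\gamma4x_yh(x)$.

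\begin{lemma}
With probability at least $0.99$, Algorithm 3 makes at most $16\gamma^{-2}\ln|\mathcal H|$ updates.
\end{lemma}
\begin{proof}
Apply Hoeffding's inequality, with a union bound over $J$ and over the first $16\gamma^{-2}\ln|\mathcal H|+1$ iterations. With probability $0.99$, the weighted mean of $x_yh(x)$ is at most $\gamma/2$ on every bad row. An update then raises the logarithm of the total weight by at most $\gamma^2/8$.

Now average the logarithms of the weights using the coefficients of the promised vote. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, an update raises this average by at least $\gamma^2/4-\gamma^2/16$. The average never exceeds the logarithm of the total weight, and it starts $\ln|\mathcal H|$ below it.
\end{proof}

It remains to find bad rows. We use the following result of Alman and Williams~\cite{aw}. For every $C$ there is $\eta\in(0,1]$ such that, given two sets of $q$ vectors in $\{0,1\}^{C\log q}$, a pair with maximum inner product can be found with high probability in time $O(q^{2-\eta})$.

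\begin{theorem}\label{thm:fixed}
Let $Q$ be acyclic with $\rho^*>1$. For all fixed $k$ and $\gamma$, there is a $(c,0,\infty)$-learner with $c<\rho^*$.
\end{theorem}
\begin{proof}
Let $q=\lceil n^{1/(2\tau)}\rceil$. Take a leaf $A$ of the join tree, with parent $P$. Call a value $\kappa$ of their shared columns \emph{heavy} if the set $A_\kappa$ of rows of $A$ with this value has size at least $q$. The rows of the join with value $\kappa$ form a product $A_\kappa\times J'_\kappa$, where $J'$ is the join of the other tables. Over the heavy values, $\sum_\kappa|J'_\kappa|\le|J|/q$, and we list these sets by Theorem~\ref{thm:acyclic}. Cut each $A_\kappa$ and each $J'_\kappa$ into as few chunks of size at most $q$ as possible. The number of pairs of chunks is at most
\[
\sum_\kappa\frac{2|A_\kappa|}{q}\Bigl(\frac{|J'_\kappa|}{q}+1\Bigr)\le\frac{2|J|}{q^2}+\frac{2|A|}{q}.
\]

Each leaf of each drawn tree defines a conjunction: the row reaches this leaf and has the opposite label. Map a partial row to the $0/1$ vector that records which of these conjunctions it does not contradict. The dimension is at most $2^km=O(\log q)$, and the inner product of the two parts of a row counts the trees that err on it. So each pair of chunks can be searched in time $\Ot(q^{2-\eta})$, with $O(\log n)$ repetitions to control the failure probability.

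To cover the remaining rows, delete $A$ and replace $P$ by its join with the rows of $A$ whose value is not heavy. This multiplies $|P|$ by at most $q$ and leaves a join tree with one table fewer. Repeat until one table is left, and scan that table. No table ever exceeds $nq^{\tau-1}$ rows, so the total time is
\[
\Ot\bigl(nq^\tau+|J|q^{-\eta}\bigr)=\Ot\bigl(n^{3/2}+n^{\rho^*-\eta/(2\tau)}\bigr).
\]
Finally, $\rho^*\ge2$ by Theorem~\ref{thm:acyclic}.
\end{proof}

For depth two on a star, the method of Williams~\cite{wil} gives a saving that does not depend on $\gamma$.

\begin{theorem}\label{thm:star}
If $Q$ is a star and $3$ divides $\tau$, then $e(Q,2)\le\omega\tau/3$.
\end{theorem}
\begin{proof}
Fix the label and the value $\kappa$ of the central group. The matching rows form a product of $\tau$ sets, each of size at most some $n_\kappa$, where $\sum_\kappa n_\kappa\le\tau n$. Merge them into three sets of size at most $n_\kappa^{\tau/3}$. The path to a leaf tests at most two features. The number of trees that err on $(x_1,x_2,x_3)$ therefore has the form $f_{12}(x_1,x_2)+f_{23}(x_2,x_3)+f_{13}(x_1,x_3)$, with each term in $\{0,\dots,4m\}$. For each pair of values of $f_{12}$ and $f_{23}$, one Boolean matrix product finds the pairs $(x_1,x_3)$ for which some $x_2$ attains them. If such a pair extends to a bad row, a scan finds $x_2$. Summing over $\kappa$ gives time $\Ot(n^{\omega\tau/3+o(1)})$.
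\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix a schema $Q$ and a rational packing $u$ of weight $a>1$. Thus $u_v\ge0$, $\sum_vu_v=a$, and $\sum_{v\in e}u_v\le1$ for every edge $e$. Call the $r$ vertices with $u_v>0$ the \emph{parties}. We divide $\nu$ Boolean variables among the parties so that $v$ owns at most $\lceil\nu u_v/a\rceil$ of them. For an assignment $\xi\in\{0,1\}^\nu$, let $\xi_v$ be the part that $v$ owns.

\begin{definition}
A \emph{$(k,b)$-system} is a list of $R=\poly(\nu)$ checks. A check reads at most $b$ bits and accepts or rejects. Each of these bits is a polynomial-time function of a single part $\xi_v$, and the bits of one check come from at most $k$ parties. Let $\rej(\xi)$ be the number of rejecting checks. The system has \emph{solution} $w$ and \emph{gap} $g$ if $\rej(\xi)\ge\rej(w)+gR$ for every $\xi\ne w$.
\end{definition}

In Sections~\ref{sec:hide} and~\ref{sec:find}, $k$ and $b$ are constants. We are given a system with a known gap $g\ge1/\poly(\nu)$ and an unknown solution $w$. Set
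\[
\gamma=\frac{g}{r\,2^{b+k+5}}.
\]

\subsection{Hiding a Solution in a Join}\label{sec:hide}

We first replace the checks by parity tests. Let $\psi:\{0,1\}^b\to\{0,1\}$ indicate that a given check rejects. Its Fourier expansion is $2^b\psi=\sum_{S\subseteq[b]}c_S\chi_S$, where the $\chi_S$ are the $\pm1$ parity functions and the $c_S$ are integers with $|c_S|\le2^b$. For each $S$, create $|c_S|$ copies of a test that is violated when $\chi_S$ equals the sign of $c_S$. Doing this for every check gives $N\le4^bR$ tests, of which $\viol(\xi)=N/2+2^{b-1}\rej(\xi)$ are violated. With $g'=g/2^{b+1}$,
\begin{equation}\label{eq:gap}
\viol(\xi)\ge\viol(w)+g'N\qquad\text{for all }\xi\ne w.
\end{equation}

Test $t$ is violated exactly when $\bigoplus_{v\in I_t}f_{t,v}(\xi_v)=1$, for some polynomial-time functions $f_{t,v}$ and a nonempty set $I_t$ of at most $k$ parties. Call $I_t$ the \emph{type} of $t$. Let $\lambda_I$ be the number of tests of type $I$ that $w$ violates, and let $\lambda=\sum_I\lambda_I$. There are fewer than $2^r$ types, so the vector $(\lambda_I)$ has $\poly(\nu)$ possible values. Algorithm 4 will try them all, and for now we assume it is known.

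Fix a polynomial-time binary code $\Enc$ on $\{0,1\}^\nu$ with relative distance at least $1/4$, such as a Reed--Solomon code concatenated with a Hadamard code. Fix a prefix length $j\le\nu$, and let $\beta^*=w_{\le j}$. For $\beta\in\{0,1\}^j$, let $z_v(\beta)$ be the encoding of the string that agrees with $\beta$ on the positions up to $j$ that $v$ owns and is zero elsewhere.

Let $M$ be a parameter to be chosen later. The features are of three kinds.
\begin{itemize}
\item Every vertex has $\lceil2\log_2M\rceil+6$ \emph{key columns}.
\item Every party has \emph{code columns} that hold one codeword.
\item Each type $I$ has as many \emph{slots} as it has tests. A slot of type $I$ consists of one column at each party in $I$.
\end{itemize}

A \emph{positive block} is drawn as follows. Choose a uniformly random key. For each type, place its tests in its slots in uniformly random order. Independently for each slot, of type $I$ say, choose bits $(p_v)_{v\in I}$ uniformly subject to $\bigoplus_vp_v=0$.

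Given these choices, each value of $\xi_v$ defines a tuple at party $v$. The tuple holds the key and the codeword $z_v(\xi_{\le j})$. In each slot that has a column at $v$, it holds $f_{t,v}(\xi_v)\oplus p_v$, where $t$ is the test in that slot. Let $A_v$ be the set of these tuples. If $v$ is not a party, then $A_v$ holds only the key. The block is $\prod_{v\in V}A_v$, with label $+1$. Each assignment $\xi$ gives a point of the block, and every point arises this way.

A \emph{simulated point} $\Sim(\beta)$ is drawn as follows. Write one uniformly random key at all vertices, and write $z_v(\beta)$ at each party $v$. For each type $I$, choose $\lambda_I$ of its slots uniformly at random. Fill these slots with uniformly random bits of odd parity, and the other slots with uniformly random bits of even parity. A \emph{negative block for $\beta$} is the single point $\Sim(\beta)$, with label $-1$. Given $(\lambda_I)$, both kinds of block can be drawn without knowing $w$.

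\begin{lemma}\label{lem:hide}
In a random positive block, the point given by $w$ has the same distribution as $\Sim(\beta^*)$.
\end{lemma}
\begin{proof}
The key is uniform and the codewords are $z_v(\beta^*)$. Because the tests are shuffled, the slots of type $I$ that hold tests violated by $w$ form a uniformly random set of size $\lambda_I$. Given the shuffles, the bits $p_v$ make the contents of the slots independent, and uniform subject to having odd parity exactly in the violated slots.
\end{proof}

\begin{lemma}\label{lem:vote}
There is a vote $F$ of trees of depth at most $k$, reading only columns of parties, such that $F\ge\gamma$ on every positive block and $F\le-\gamma$ on every negative block for every $\beta\ne\beta^*$.
\end{lemma}
\begin{proof}
Let $\odd(x)$ be the number of slots with odd parity. Let $\Delta(x)$ be the fraction of all code columns in which $x$ differs from $(z_v(\beta^*))_v$. Define
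\[
G(x)=\frac{\odd(x)-\lambda}{g'N}+\frac1{8r}-\Delta(x).
\]
At the point of a positive block given by $\xi$, we have $\odd=\viol(\xi)$. If $\xi=w$, then $G=1/(8r)$. If $\xi\ne w$, then the first term is at least $1$ by~\eqref{eq:gap} and $\Delta\le1$, so $G\ge1/(8r)$. At $\Sim(\beta)$ with $\beta\ne\beta^*$, the first term is zero and some party has a different codeword. Hence $\Delta\ge1/(4r)$ and $G\le-1/(8r)$.

The indicator that a slot is odd is a sum of at most $2^{k-1}$ conjunctions of at most $k$ literals. So $G$ is a linear combination of such conjunctions, including the empty one. The absolute values of its coefficients sum to at most $(2^{k-1}+1)/g'+2\le2^{k+1}/g'$. Such a conjunction $C$ is the average of the trees $2C-1$ and $1$, and trees are closed under negation. Thus $C$, $-C$ and $0$ are votes, and so is $F=g'G/2^{k+1}$. Its margin is at least $g'/(8r\cdot2^{k+1})=\gamma$.
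\end{proof}

We turn $M$ labelled blocks into a database by letting each table be the union of the projections of the blocks onto its columns. Let $B=\lceil2^{r+\nu/a}\rceil$ and $n=MB$.

\begin{lemma}\label{lem:tables}
The tables have at most $n$ rows each and can be built in time $n\cdot\poly(\nu,\log M)$. If the keys are distinct, then $J$ is the union of the blocks and $|J|<n^a$.
\end{lemma}
\begin{proof}
A block contributes $\prod_{v\in e}|A_v|\le2^{r+\nu/a}$ rows to the table of edge $e$, because $u$ is a packing. These rows can be listed directly.

Suppose the keys are distinct, and consider a row of $J$. Its projection onto each table comes from some block. Two tables that share a vertex see the same key, and hence the same block. Since $Q$ is connected, all the projections come from one block. The block is a product, so it contains the row. Conversely, every point of a block lies in $J$. Finally, $|J|\le M2^\nu<MB^a\le n^a$.
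\end{proof}

\subsection{Recovering the Solution from a Learner (Algorithm 4)}\label{sec:find}

Suppose we have a $(c,\sigma,a)$-learner for depth $k$ and advantage $\gamma$. Set $M=\lceil B^{\sigma/(1-\sigma)}\nu^{C_0}\rceil$ for a large constant $C_0$. For large $\nu$, the quantities $d$, $1/\gamma$ and $\log n$ are bounded by polynomials in $\nu$ that do not depend on $C_0$. The learner's size bound is therefore
\[
s\le M^\sigma B^\sigma\poly(\nu)\le M\nu^{-C_0(1-\sigma)}\poly(\nu).
\]
We choose $C_0$ so that $M\ge20(s+8)$. Note that
\begin{equation}\label{eq:sizes}
n\le2^{\nu/((1-\sigma)a)}\poly(\nu)\qquad\text{and}\qquad s\le M\le n^\sigma\poly(\nu).
\end{equation}

For a list $\Lambda\subseteq\{0,1\}^j$, the \emph{experiment on $\Lambda$} draws $M$ independent blocks. Each is a positive block with probability $1/2$, and otherwise is a negative block for a uniformly random $\beta\in\Lambda$. The experiment builds the tables and runs the learner to get a model $H$. If the learner exceeds its time or size bound, or returns no model, then $H$ is the constant $+1$. Let
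\[
\pi(\beta)=\Pr[H(\Sim(\beta))=+1],
\]
where the probability is over the experiment and a fresh simulated point.

\begin{lemma}\label{lem:score}
If $\beta^*\in\Lambda$ and $|\Lambda|\ge10M$, then at least a $1/20$ fraction of the other strings $\beta\in\Lambda$ have $\pi(\beta)\le\pi(\beta^*)-1/20$.
\end{lemma}
\begin{proof}
First consider the experiment on $\Lambda'=\Lambda\setminus\{\beta^*\}$, and define $\pi'$ from it in the same way. Let $\err(H)$ be the probability that $H$ misclassifies at least one point of a fresh block of this experiment.

The keys are distinct except with probability at most $1/128$. In that case the database is $(k,\gamma)$-boostable by Lemmas~\ref{lem:vote} and~\ref{lem:tables}, so the learner succeeds with probability at least $2/3$. Since $|J|<n^a$, success means that $H$ is correct on all $M$ blocks. There are fewer than $2^{s+1}$ models of size at most $s$. The probability that one with $\err>1/20$ is correct on all $M$ blocks is therefore at most $2^{s+1}e^{-M/20}<0.001$. Hence
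\[
\mathbb E[\err(H)]\le\frac1{128}+\frac13+0.001+\frac1{20}<0.4 .
\]
By Lemma~\ref{lem:hide}, a fresh positive block contains a point distributed as $\Sim(\beta^*)$. Therefore
\[
\mathbb E[\err(H)]\ge\frac12\bigl(1-\pi'(\beta^*)\bigr)+\frac12\avg_{\beta\in\Lambda'}\pi'(\beta).
\]
Together these give $\pi'(\beta^*)-\avg_{\beta\in\Lambda'}\pi'(\beta)\ge0.2$.

The experiments on $\Lambda$ and $\Lambda'$ can be coupled to agree unless a negative block for $\beta^*$ is drawn. This has probability at most $M/(2|\Lambda|)\le1/20$, so $|\pi-\pi'|\le1/20$ everywhere. Thus $\pi(\beta^*)-\pi(\beta)$ has average at least $1/10$ over $\beta\in\Lambda'$. It never exceeds $1$, so it is at least $1/20$ on at least a $1/20$ fraction of $\Lambda'$.
\end{proof}

Algorithm 4 does the following for each possible value of $(\lambda_I)$. It starts with a list $\Lambda$ that contains the empty string. For $j=1,\dots,\nu$, it replaces each string in $\Lambda$ by its two one-bit extensions, and then repeats the following pruning step while $|\Lambda|>10M$.
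\begin{enumerate}
\item Run the experiment on $\Lambda$ independently $\Theta(\nu)$ times. Evaluate each resulting model on a fresh $\Sim(\beta)$ for every $\beta\in\Lambda$, and average the outcomes to estimate $\pi(\beta)$.
\item Delete the $\lceil(|\Lambda|-1)/20\rceil$ strings with the lowest estimates.
\end{enumerate}
Among the strings in all the final lists, it returns one that minimizes $\rej$.

\begin{theorem}\label{thm:reduce}
Let $\bar c=\max\{c,1,2\sigma\}$. Algorithm 4 always halts in time $2^{\bar c\nu/((1-\sigma)a)}\poly(\nu)$. If the system has solution $w$ and gap $g$, then it returns $w$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
The list never has more than $20M$ strings, so each $j$ needs $O(1)$ pruning steps. In total there are $\poly(\nu)$ experiments. Each takes time $(n+n^c+Ms)\poly(\nu)$, including the evaluations. The time bound follows from~\eqref{eq:sizes}.

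Consider the correct value of $(\lambda_I)$. We have $\log M=O(\nu)$, so by Hoeffding's inequality all estimates are within $1/50$ of their true values with probability at least $0.9$. In that case, by Lemma~\ref{lem:score}, every pruning step has at least $\lceil(|\Lambda|-1)/20\rceil$ strings whose estimates are strictly below that of $w_{\le j}$. So no prefix of $w$ is ever deleted. The final list contains $w$, which is the unique minimizer of $\rej$.
\end{proof}

\subsection{The Exponent of Boosting}

\begin{theorem}\label{thm:seth}
Assume SETH. Let $u$ be a rational packing of $Q$ with weight $a>1$ and $r$ nonzero entries. For every $\delta>0$ there is a constant $\gamma>0$ such that every $(c,\sigma,a)$-learner for depth $r$ and advantage $\gamma$ satisfies
\[
\max\{c,1,2\sigma\}\ge(1-\sigma)a-\delta .
\]
This holds even for databases with $d=\poly(\log n)$ in which the promised vote reads only the groups $v$ with $u_v>0$.
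\end{theorem}
\begin{proof}
Let $\theta=\delta/(3a)$, and take $K$ and $C$ from Theorem~\ref{thm:unique}. Take $\ell$ from Theorem~\ref{thm:klm} with $\alpha=\lceil C/\theta\rceil$. Define $\gamma$ as above from $g=1/2$, $b=r\ell$ and $k=r$.

Let $\varphi$ be a $K$-CNF with at most $C\nu$ clauses and a unique solution $w$. Give party $v$ the set of clauses that have no true literal among the variables of $\xi_v$. Then $\xi$ satisfies $\varphi$ exactly when no clause lies in all $r$ sets. Each advice string defines an $(r,r\ell)$-system with one check per value of the public coins. The check reads the $r$ messages and runs the referee. For some advice, $\rej(w)=0$. For every advice and every $\xi\ne w$, at least half of the checks reject. So one of these $O(2^{\theta\nu})$ systems has solution $w$ and gap $1/2$.

Run Algorithm 4 on each system and test its output against $\varphi$. If the claimed inequality fails, then $\bar c/((1-\sigma)a)\le1-3\theta$. The total time is then $2^{(1-2\theta)\nu}\poly(\nu)$, which contradicts Theorem~\ref{thm:unique}. The last sentence of the theorem follows from $d=\poly(\nu)$ and Lemma~\ref{lem:vote}.
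\end{proof}

By Theorem~\ref{thm:fixed}, the advantage cannot in general be chosen independently of $\delta$. For $\sigma>0$ we do not know a matching upper bound. For $\sigma=0$ the bound is tight.

\begin{corollary}\label{cor:main}
Assume SETH, and let $k\ge\tau$. Every schema with $\rho^*>1$ has
\[
e(Q,k)=\rho^*.
\]
If $Q$ is acyclic and $a\in(1,\rho^*]$ is rational, then the least $c$ for which a $(c,0,a)$-learner exists is $a$.
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:base}. By Lemma~\ref{lem:packing}, there is a rational packing of weight $\rho^*$ with at most $\tau$ nonzero entries. Scale it to weight $a$, taking $a=\rho^*$ for the first claim. Apply Theorem~\ref{thm:seth} and let $\delta$ tend to zero.
\end{proof}

\begin{corollary}\label{cor:local}
Assume SETH. Let $Q$ be acyclic, let $k\ge2$, and let $\mathcal U$ be a family of sets of vertices. Suppose each tree of the promised vote must read only the groups in a single member of $\mathcal U$. If every member of $\mathcal U$ lies in an edge, then there is a $(1,0,\infty)$-learner. Otherwise every $(c,0,\infty)$-learner has $c\ge2$.
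\end{corollary}
\begin{proof}
The first case is Theorem~\ref{thm:local}. In the second case, by Theorem~\ref{thm:acyclic}, some member of $\mathcal U$ contains two vertices that share no edge. Giving each of them weight $1$ is a packing with $a=r=2$, and Theorem~\ref{thm:seth} applies.
\end{proof}

Gradient boosting is usually described as minimizing a loss $\sum_{x\in J}\phi(x_y\hat y(x))$ over real-valued predictions $\hat y$. The lower bound covers this formulation too.

\begin{corollary}\label{cor:loss}
Assume SETH, and let $\rho^*>1$. Let $\phi(t)$ be $e^{-t}$, $\ln(1+e^{-t})$ or $\max\{0,1-t\}$. Suppose an algorithm, given $m$, runs in time $n^c\poly(d,m,\log n)$ and outputs a circuit of size $\poly(d,m,\log n)$ that computes $\hat y$. Suppose that with probability at least $2/3$, its loss is at most twice that of the best sum of $m$ trees of depth at most $\tau$ with leaves in $[-1,1]$. Then $c\ge\rho^*$.
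\end{corollary}
\begin{proof}
In a $(\tau,\gamma)$-boostable database the features determine the label, so $|J|\le2^d$. Draw $m=\lceil2(d+2)/\gamma^2\rceil$ trees independently from the promised vote, and scale their leaves by $\gamma$. Since $\phi(t)\le e^{-t}$, Hoeffding's lemma bounds the expected loss of their sum by $|J|e^{-\gamma^2m/2}\le e^{-2}$. The algorithm's loss is then at most $2e^{-2}<\ln2$. As $\phi(t)\ge\ln2$ for $t\le0$, the sign of $\hat y$ is correct on every row. This gives a $(c,0,\infty)$-learner, and Corollary~\ref{cor:main} applies.
\end{proof}

Finally, we treat depths that do not grow with the schema. Here the hard databases have advantage $1/\poly(\log n)$.

\begin{theorem}\label{thm:maxsat}
Let $\rho^*>1$ and $k\ge2$. Every $(c,\sigma,\infty)$-learner for depth $k$ has $\max\{c,1,2\sigma\}\ge(1-\sigma)\mu_k\rho^*$.
\end{theorem}
\begin{proof}
Take a packing of weight $a=\rho^*$. Given a Max-$k$-SAT instance, choose an independent uniform weight in $[2\nu]$ for each variable. By the isolation lemma~\cite{mvv}, with probability at least $1/2$ there is a unique optimal assignment $w$ whose true variables have the least total weight.

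Form a $(k,k)$-system with $2\nu^2+1$ checks for each clause. For each variable, add as many checks as its weight, each rejecting when that variable is true. There are at most $2\nu^2$ checks of the second kind, so $w$ is the unique minimizer of $\rej$ and the gap is at least $1/R$. By Theorem~\ref{thm:reduce}, a constant number of repetitions solves Max-$k$-SAT in time $2^{\bar c\nu/((1-\sigma)\rho^*)}\poly(\nu)$.
\end{proof}

\begin{corollary}
Assume ETH, and fix $\sigma<1$. No algorithm that runs in time polynomial in $n$, $d$, $\tau$ and $1/\gamma$ finds error-free models of size $n^\sigma\poly(d,\tau,1/\gamma,\log n)$ for all $(2,\gamma)$-boostable acyclic joins.
\end{corollary}
\begin{proof}
Such an algorithm would be a $(c,\sigma,\infty)$-learner for every star, with $c$ independent of $\tau$. Theorem~\ref{thm:maxsat} would give $\max\{c,2\}\ge(1-\sigma)\mu_2\tau$ for all $\tau$, which forces $\mu_2=0$.
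\end{proof}

\appendix
\section{Database Background}\label{app}

Tables are sets of rows. A row over all the columns belongs to $J$ exactly when its projection onto each table is a row of that table.

\begin{definition}[Covers and Packings]
A fractional edge cover gives nonnegative weights to the edges so that the edges at each vertex have total weight at least $1$. The least total weight of such a cover is $\rho^*$. A packing gives nonnegative weights to the vertices so that the vertices in each edge have total weight at most $1$.
\end{definition}

\begin{lemma}\label{lem:packing}
There is a rational packing of weight $\rho^*$ with at most $\tau$ nonzero entries.
\end{lemma}
\begin{proof}
The covering and packing linear programs are dual. The packing program has $\tau$ constraints besides nonnegativity, so a basic optimal solution has the stated form.
\end{proof}

\begin{theorem}[\cite{agm,nprr}]\label{thm:agm}
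We have $|J|\le n^{\rho^*}$, and $J$ can be computed in time $\Ot(n^{\rho^*})$.
\end{theorem}

\begin{definition}[Acyclic Schema]
A join tree is a tree whose nodes are the tables, in which the tables containing any given vertex of $Q$ form a connected subtree. A schema is acyclic if it has a join tree.
\end{definition}

\begin{theorem}[\cite{yan,bfmy}]\label{thm:acyclic}
An acyclic join can be computed in time $\Ot(n+|J|)$. In an acyclic schema, if every two vertices of a set share an edge, then one edge contains the whole set. In particular, an acyclic schema with $\rho^*>1$ has two vertices that share no edge, and so $\rho^*\ge2$.
\end{theorem}

\end{document}
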